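# Compromise and Postponement: Decision-Principles That Imply Carnap's Updating Method without Assuming Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives Carnap's updating method from two principles. *Compromise* requires that a batch of new observations moves the value of an act towards its average performance in that batch, and not beyond it. *Postponement consistency* requires that an act is worth as much as the prospect of its own updated value. We assume finitely many categories, none of them null, a fixed utility function, and no bound on the number of observations. Under expected utility, the two principles hold if and only if Carnap's method is used, with no learning as a limiting case. Exchangeability and the sufficientness postulate thus become conclusions, and the case of two categories is included. The result follows from a theorem about a single act, valid for all strictly monotonic evaluations that are independent of the unit and location of utility. For three or more categories, that theorem also gives foundations for updating nonadditive measures, and for the imprecise Dirichlet model with a finitely generated prior set. If the principles are imposed only on bets, every bet responds to evidence, and the order of observations is irrelevant, then a dynamic version of support theory results.

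## 1 INTRODUCTION

This paper examines how prior beliefs can be combined with observed frequencies. Carnap's method takes a weighted arithmetic mean of the two. Wakker (2002) asked why this operation should be preferred to others, such as a geometric mean. He answered with decision conditions expressing that observations are exchangeable and that different categories have no causes in common. His theorem needs three or more categories and expected utility, and he left open the problem of decision foundations for updating sets of probabilities.

We give another answer: Carnap's formula is the only consistent way of always arriving somewhere between the current belief and the new data. Section 2 reviews earlier foundations. Section 3 defines our two principles and presents the main result, that they force linear updating even if imposed on only one act. Section 4 derives Carnap's method for two or more categories. Section 5 turns to nonadditive measures and sets of probabilities. Proofs are in the appendices.

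## 2 EARLIER FOUNDATIONS

The classical argument is due to Johnson (1932) and Carnap (1952). It combines exchangeability with the sufficientness postulate, by which the probability of a category depends only on its own count and the sample size. With two categories this postulate adds nothing to exchangeability, and linearity has to be assumed (Zabell 1982). Hill, Lane, & Sudderth (1987) treated two categories by assuming that the exchangeable process is generated by an urn.

In statistics, linear updating of means is associated with conjugate priors for exponential families (Jewell 1974, Diaconis & Ylvisaker 1979). The closest predecessor of our work is MacEachern (1993), who characterized some conjugate priors by requiring the posterior mean to lie between the prior mean and the sample mean. Chambers & Healy (2012) studied a similar requirement for a single signal. The idea of compromise is therefore not new, and we claim no priority for the special case of exchangeable binary observations. All these works start from a prior and a sampling model. We assume neither.

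Our second principle also has a history. Under expected utility it says that predictions form a martingale, as they do for the conditionally identically distributed sequences of Berti, Pratelli, & Rigo (2004). This is much weaker than exchangeability. Many order-dependent prediction rules satisfy it, and it underlies the martingale posteriors of Fong, Holmes, & Walker (2023). Without expected utility, it is a recursion of the kind used by Epstein & Schneider (2003).

Billot et al. (2005) derived weighted frequencies from a convexity condition on unions of databases. Their argument is geometric, and requires beliefs that do not all lie on one line. Our problem concerns one number, so such arguments are not available.

## 3 TWO DECISION PRINCIPLES

We adopt the medical setting of Wakker (2002). Each patient has one disease from $D=\{d_1,\dots,d_s\}$, with $s\ge2$. *Treatments* map diseases to a closed interval of monetary outcomes containing 0 and 1. Outcomes are identified with constant treatments. The *bet* $(A{:}1)$ yields 1 on the event $A\subset D$ and 0 on its complement $\neg A$.

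*Evidence* is a finite sequence $E=(E^1,\dots,E^N)$ of diseases of past patients, of any length $N\ge0$. We write $n_i$ for the number of observations of $d_i$, $n=(n_1,\dots,n_s)$, and $n_A$ for the number of observations in $A$. The sequence $E$ followed by $F$ is denoted $EF$. Preferences over treatments for the next patient are denoted $\succcurlyeq^E$. The superscript 0 refers to empty evidence.

The following is assumed throughout.

STRUCTURAL ASSUMPTION. There is a continuous strictly increasing utility function $U$, with $U(0)=0$ and $U(1)=1$, such that each $\succcurlyeq^E$ is represented by $f\mapsto V^E(U\circ f)$. Here $V^E:\mathbb R^D\to\mathbb R$ satisfies:

(a) $V^E(u)>V^E(v)$ whenever $u\ge v$ and $u\ne v$;

(b) $V^E(\alpha u+\beta)=\alpha V^E(u)+\beta$ for all $\alpha\ge0$ and $\beta\in\mathbb R$. □

These are the strictly monotonic versions of the invariant biseparable preferences of Ghirardato, Maccheroni, & Marinacci (2004). They include expected utility with all diseases nonnull, and the models of Section 5. In those models $U$ can be measured through tradeoffs (Wakker & Deneffe 1996). Apart from the common utility, nothing has yet been assumed about the relation between different $V^E$'s.

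Let $F$ be a batch of $k\ge1$ patients. We say that $f$ *did at least as well as* the outcome $x$ on $F$ if

$$\frac1k\sum_{i=1}^k U(f(F^i))\ge U(x), \tag{3.1}$$

and *at most as well* if the reversed inequality holds. *Compromise* holds for $f$ if, for all $E$, $F$, and $x$:

* if $f\succcurlyeq^E x$ and $f$ did at least as well as $x$ on $F$, then $f\succcurlyeq^{EF}x$;
* if $x\succcurlyeq^E f$ and $f$ did at most as well as $x$ on $F$, then $x\succcurlyeq^{EF}f$.

A choice between $f$ and a sure outcome is thus never reversed by data that bear it out. Equivalently, the new value of $f$ lies weakly between its old value and the average in (3.1). For a bet under expected utility, the new probability lies between the old probability and the relative frequency in $F$. Where it lies is left free, and may depend on $E$ and $F$ in any manner.

Next, let $f^E_+$ be the treatment that assigns to each disease $d$ the outcome $x$ with $x\sim^{Ed}f$. It describes the prospect of giving $f$ to the patient after the next one: we first observe $d$, and then own something worth $f^E_+(d)$. *Postponement consistency* holds for $f$ if

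$$f^E_+\sim^E f\quad\text{for all }E. \tag{3.2}$$

The *opening* of $E$ is its shortest initial segment that ends with a disease $d$ for which $f(d)\not\sim^0f$, or all of $E$ if there is no such segment. For a nonconstant bet, and for every treatment that is not initially equivalent to one of its own outcomes, the opening is just the first observation.

THEOREM 3.1. Let $f$ be a nonconstant treatment and $u=U\circ f$. If compromise and postponement consistency hold for $f$, then for all nonempty $E$

$$V^E(u)=\frac{\lambda V^0(u)+\sum_{i=1}^N u(E^i)}{\lambda+N}, \tag{3.3}$$

where $\lambda\in[0,\infty]$ depends on $E$ only through its opening. Conversely, if (3.3) holds for all $E$ with one $\lambda\in(0,\infty]$, then both conditions hold for $f$. □

Here and below, $\lambda=\infty$ means that the prior value is retained. After the opening, the decision maker has no freedom left. All later observations receive the same weight, their order is irrelevant, and only their total utility matters.

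## 4 UPDATING PROBABILITIES

Under expected utility, $V^E(u)=\sum_i p_i^Eu(d_i)$. Carnap's method prescribes

$$p_i^E=\frac{\lambda p_i^0+n_i}{\lambda+N}. \tag{4.1}$$

THEOREM 4.1. Assume $s\ge2$, and expected utility with all $p_i^E>0$. The following three statements are equivalent.

(i) Carnap's method (Eq. 4.1) holds for some $\lambda\in(0,\infty]$.

(ii) Compromise and postponement consistency hold for the bets $(d_1{:}1),\dots,(d_s{:}1)$.

(iii) Compromise and postponement consistency hold for all treatments.

The number $\lambda$ is unique. It is finite if and only if some evidence changes some preference. □

Neither condition in (ii) compares different orderings of the data, or the effects of two other diseases on $d_i$. Nevertheless, exchangeability and Wakker's disjoint causality both follow. For $s=2$, the theorem gives a foundation for the beta family.

The theorem can also be read negatively. Every exchangeable Bayesian satisfies postponement consistency. Hence, if her probabilities are positive and she does not use (4.1), there are data on which she moves away from the observed frequency or overshoots it. For example, let the chance of $d_1$ be 0.1 or 0.5, with equal prior probabilities. She predicts 0.3, and after observing $d_1$ in exactly three of ten patients she predicts 0.37. This is not irrational. The theorem shows, however, that such reversals cannot be removed by a more careful choice of a non-Carnapian prior, nor by giving up exchangeability in favor of the martingale property.

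Four examples, all with $s=2$, show the role of the conditions.

* Postponement consistency alone permits every prior on the open interval of chances.
* Compromise alone permits the following rules. Take any continuous strictly decreasing $g$ with $g(0)>0>g(1)$, and let $p_1^E$ be the solution $p$ of $Np-g(p)=n_1$. Carnap's method corresponds to affine $g$.
* Requiring compromise only at empty $E$ is not enough. Mixtures of Carnap's methods over $\lambda$, with a common $p^0$ (Good 1965), then satisfy both conditions.
* A finite horizon is not enough. If $\lambda=1$ and $p_1^0$ is irrational, each new probability lies strictly between the old one and the batch frequency. Up to a given horizon, the same then holds for all priors with sufficiently similar moments.

## 5 NONADDITIVE MEASURES AND SETS OF PROBABILITIES

Write $W^E(A)=V^E(1_A)$ for the value of the bet on $A$. Under *Choquet expected utility* (Schmeidler 1989), $V^E$ is the Choquet integral with respect to $W^E$. Under *maxmin expected utility* (Gilboa & Schmeidler 1989), $V^E(u)=\min_{p\in\mathcal P^E}p\cdot u$ for a closed convex set $\mathcal P^E$ of probability vectors, which we take to be strictly positive. The analogues of Carnap's method are

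$$W^E(A)=\frac{\lambda W^0(A)+n_A}{\lambda+N} \tag{5.1}$$

and

$$\mathcal P^E=\Big\{\frac{\lambda p+n}{\lambda+N}:p\in\mathcal P^0\Big\}. \tag{5.2}$$

Eq. 5.2 is the imprecise Dirichlet model of Walley (1996) with a general prior set. His vacuous prior set is a boundary case that strict monotonicity excludes. De Cooman, De Bock, & Diniz (2015) studied this model through exchangeability and invariance under changes of the set of categories. We use neither, and we presuppose no rule of conditioning.

THEOREM 5.1. Assume $s\ge3$. Assume either Choquet expected utility for all $E$, or maxmin expected utility for all $E$ with $\mathcal P^0$ having finitely many extreme points. The following two statements are equivalent.

(i) Eq. 5.1, respectively Eq. 5.2, holds for some $\lambda\in(0,\infty]$.

(ii) Compromise and postponement consistency hold for all treatments. □

For finite $\lambda$, these measures follow the observed frequencies and do not degenerate under repeated updating. For disjoint events, (5.1) multiplies the initial deviation $W^0(A)+W^0(A')-W^0(A\cup A')$ by $\lambda/(\lambda+N)$. The subadditivity discussed by Wakker (2002) therefore keeps its sign, while the data gradually correct it.

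Probability judgments are usually elicited from bets alone. Then $\lambda$ can depend on the event. Call $A$ *proper* if $\emptyset\ne A\ne D$.

THEOREM 5.2. Assume $s\ge2$. The following two statements are equivalent.

(i) There are positive functions $\sigma,\sigma'$ on the proper events, nondecreasing with respect to inclusion, such that for all proper $A$ and all $E$

$$W^E(A)=\frac{\sigma(A)+n_A}{\sigma(A)+\sigma'(\neg A)+N}. \tag{5.3}$$

(ii) For each proper $A$:

(a) compromise and postponement consistency hold for $(A{:}1)$;

(b) $W^E(A)$ does not depend on the order of the observations;

(c) $W^E(A)\ne W^0(A)$ for some $E$.

In (i), $\sigma=\sigma'$ if and only if $W^E(A)+W^E(\neg A)=1$ for all $A$ and $E$. □

With $\sigma=\sigma'$ and $N=0$, (5.3) is the formula of support theory (Tversky & Koehler 1994), applied to events. The theorem adds a rule for learning: each observation contributes one unit of support to every event that it verifies.

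Our proof uses both halves of compromise, that values do not move away from the data and that they do not overshoot. We do not know whether the first half suffices.

## APPENDIX A: PROOF OF THEOREM 3.1

For the converse part, (3.3) makes $V^{EF}(u)$ a convex combination of $V^E(u)$ and the average over $F$. It also gives

$$V^{Ed}(u)=V^E(u)+\frac{u(d)-V^E(u)}{\lambda+N+1},$$

so that (3.2) follows from part (b) of the Structural Assumption.

Now assume both conditions. Rescale $u$ to have minimum 0 and maximum 1. To *append a 0* or *a 1* is to append a fixed disease with that utility. A *prefix* is an initial segment, and $E$ counts as a prefix and as an extension of itself. Write

$$M(E)=V^E(u)\in(0,1),\qquad S(E)=\sum_i u(E^i),$$

$$L_E(x)=N(E)x-S(E),\qquad e(E)=L_E(M(E)).$$

The *point of* $E$ is $(M(E),e(E))$. Eq. 3.3 says that these points lie on a line. We first show that, along suitably chosen sequences, they lie on a continuous curve, and then that the curve is straight.

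If $H=EF$, then $e(H)-L_E(M(H))=N(F)M(H)-S(F)$. Compromise therefore gives, for every extension $H$ of $E$,

$$M(H)>M(E)\Rightarrow e(H)\le L_E(M(H)),\qquad M(H)<M(E)\Rightarrow e(H)\ge L_E(M(H)). \tag{A.1}$$

**Step 1: auxiliary probabilities.** Fix $E$. Put $v(d)=u(d)-M(E)$ and $w(d)=M(Ed)-M(E)$. Then $V^E(v)=V^E(w)=0$, the vector $v$ takes both signs, and $w(d)$ lies between 0 and $v(d)$.

No combination $\alpha v+\beta w$ is both nonnegative and nonzero. If $\alpha\ge0\ge\beta$, it would give $0=V^E(\alpha v)>V^E(|\beta|w)=0$, and the case $\beta\ge0\ge\alpha$ is similar. If $\alpha,\beta>0$, the combination is negative where $v<0$. If $\alpha,\beta<0$, it is negative where $v>0$.

By Stiemke's (1915) theorem, a subspace of $\mathbb R^D$ that contains no nonzero nonnegative vector is orthogonal to a strictly positive vector. Hence there is a strictly positive probability vector $Q^E$ with

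$$\sum_dQ^E(d)u(d)=\sum_dQ^E(d)M(Ed)=M(E).$$

The *random walk* from $E$ draws successive observations according to these vectors. Under it, $M$ is a martingale. So is $e$, whose next value has expectation $(N+1)M-S-M=e$. Thus $e-\ell(M)$ is a martingale for every affine function $\ell$.

**Step 2: the range can be enlarged.** Call $E$ *responsive* if $M$ is not constant on its prefixes. Let $m^-<m^+$ be the extreme values of $M$ on those prefixes. We claim that some extension has $M>m^+$.

Suppose not. Append 1's until the average utility since the prefix with value $m^+$ exceeds $m^+$. Compromise gives $M\ge m^+$, so $M=m^+$. By Step 1, all further extensions then have $M=m^+$. But appending sufficiently many 0's gives $M\le m^-$, by compromise applied from the prefix with value $m^-$. This contradiction proves the claim. Likewise, some extension has $M<m^-$.

Consequently, a responsive $E$ has an extension $E_0$ whose prefixes have values

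$$m_1<m_2<m_3<m_4$$

such that all prefixes of $E$ have values in $(m_2,m_3)$. Fix $E$ and $E_0$, and put $B=N(E_0)$.

**Step 3: estimates.** For prefixes $H$ of $E_0$, $|L_H|\le B$ on $[0,1]$. By (A.1), every extension of $E_0$ with $M\in(m_1,m_4)$ therefore has $|e|\le B$.

Let $J'\subset(m_2,m_3)$ be a nondegenerate compact interval. If a sufficiently long extension of $E_0$ has $S/N$ in a small neighborhood of $J'$, then $M\in[m_2,m_3]$. This follows from compromise, applied from the prefixes with values $m_2$ and $m_3$. Since $M-S/N=e/N$, all sufficiently long extensions $H$ of $E_0$ with $M\in J'$ or $S/N\in J'$ satisfy

$$|e(H)|\le B,\qquad |M(Hd)-M(H)|\le 3B/N(H)\quad\text{for all }d. \tag{A.2}$$

This allows us to *steer*. Let $\Lambda$ be an integer with $J'\subset[1/\Lambda,1-1/\Lambda]$, let $T$ be large, and let $x\in J'$. From any extension of $E_0$ of length at most $T$, appending 0's and 1's can bring $S/N$ into $J'$ and within $1/N$ of $x$ at length $N=\Lambda T$. Then $|M-x|\le2B/N$.

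From here through Step 7, assume that $J'$ contains no value of $u$, and fix a nondegenerate compact interval $J$ in its interior. The letter $C$ denotes constants that depend only on $u$, $E_0$, $J$, $J'$, and the numbers $\Lambda,T_0$ fixed below.

Start the random walk at an extension of $E_0$ of large length $n$. Let $\tau\le n$ be a stopping time such that $M$ stays in a subinterval of $J'$ of length $r$, up to and including time $\tau$. Then

$$\Pr(\tau=n)\le C(nr^2+1/n). \tag{A.3}$$

To see this, let $X_i$ be the $i$th new observation, and consider the martingale

$$Z_t=\sum_{i=1}^t\big(u(X_i)-M_{i-1}\big)=n(M_t-M_0)+\sum_{i=1}^t(M_t-M_{i-1})-(e_t-e_0).$$

We have $|Z_\tau|\le2nr+2B$. Until $\tau$, its increments have absolute value at least $\delta=\operatorname{dist}(J',u(D))>0$. Hence $\delta^2\,\mathbb E\tau\le\mathbb EZ_\tau^2\le(2nr+2B)^2$, which gives (A.3).

**Step 4: surveys.** Let $T$ be large and $\rho=T^{-3/5}$. Consider the multiples of $3\rho$ within distance $12\rho$ of $J$. Within $\rho$ of each such multiple $z$, we choose a reduced fraction $a/b$ with $b\ge T^{1/5}$, in such a way that the denominators sum to at most $CT$.

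To do so, use Dirichlet's approximation theorem to obtain a reduced $a/b$ with $b\le T^{2/5}$ and $|z-a/b|\le1/(bT^{2/5})$. Keep it if $b\ge T^{1/5}$. The denominators kept sum to at most $CT^{3/5}T^{2/5}$. The number of remaining multiples is at most

$$\sum_{b<T^{1/5}}(b+1)\big(1+T^{1/5}/b\big)\le CT^{2/5}.$$

For these, take the nearest fraction with a prime denominator in $[1/\rho,2/\rho]$. Their denominators also sum to at most $CT$. Consecutive fractions are between $\rho$ and $5\rho$ apart.

The *survey at* $T$ continues an extension of $E_0$ of length $T$ as follows.

1. Append 0's until $S/N<\min J'$.
2. Take the fractions $y=a/b$ in increasing order. For each, take $j=-B-1,\dots,B$ in turn. Append 1's until $S-Ny\in[j,j+1)$. Then make $b$ moves, appending a 0 if this keeps $S-Ny\ge j$, and a 1 otherwise.
3. Append 1's until $S/N>\max J'$.

Part 2 is feasible. A 1 raises $S-Ny$ by less than 1. At the first fraction $S-Ny<-B-1$ by part 1, and on passing to the next fraction $S-Ny\le B+1-T\rho<-B-1$.

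The $b$ moves keep $S-Ny$ in $[j,j+1)$, and each subtracts $a/b$ modulo 1. They therefore visit $b$ equally spaced points. This gives the first of the following properties. The second follows from (A.2), because $S/N$ crosses $J'$ in steps of at most $1/T$.

(S1) For each fraction $y$, every point of $[-B,B]$ is within $T^{-1/5}$ of $L_H(y)$ for some $H$ in the survey.

(S2) Every point of $J$ is within $2B/T$ of $M(H)$ for some $H$ in the survey.

The survey appends at most $CT$ zeros, and ends with $S/N\le\max J'+1/T$, which is bounded away from 1. Its final length is therefore at most $\Lambda T$, for an integer $\Lambda\ge2$ independent of $T$. We take $\Lambda$ large enough for steering as well.

Fix a large integer $T_0$ and put $T_k=\Lambda^{3k}T_0$. An infinite extension $\omega$ of $E_0$ is *thorough* if it carries out the survey at every $T_k$. Between surveys it is arbitrary.

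**Step 5: nearby values have nearby $e$.** Put $\kappa=1/25$. Let $H,H'$ be prefixes of a thorough $\omega$ with lengths in $[T_k,T_{k+2}]$, and suppose that $M(H)$ and $M(H')$ are within $3B/T_k$ of some $x\in J$. We claim that

$$|e(H)-e(H')|\le CT_k^{-\kappa}. \tag{A.4}$$

By (A.2), we may assume that $n=T_k$ is large. Choose an earlier survey of $\omega$ with $T$ within a factor $\Lambda^3$ of $n^{9/10}$. Let $G$ be the prefix at its end, so that $H$ and $H'$ extend $G$. Put $\varepsilon=n^{-\kappa}$. Up to constant factors,

$$\rho\approx n^{-0.54},\qquad T^{-1/5}\approx n^{-0.18},\qquad \varepsilon/T\approx n^{-0.94},\qquad\varepsilon^2/T\approx n^{-0.98}.$$

Let $y$ be a fraction of this survey. By (S1), we can select at most $C/\varepsilon$ prefixes $G_i$ in the survey such that every point of $[-B,B]$ is within $\varepsilon$ of some $L_{G_i}(y)$. The interval $[y,y+\varepsilon/T]$ contains an open interval $I_y$, of length at least $\varepsilon^2/(CT)$, that contains no $M(G_i)$.

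Take two extensions of $G$ with values in $I_y$. For each $i$, their values lie on the same side of $M(G_i)$. By (A.1), their points lie weakly on the same side of the graph of $L_{G_i}$. On $I_y$, $L_{G_i}$ differs from $L_{G_i}(y)$ by at most $\Lambda\varepsilon$. The two values of $e$, which are in $[-B,B]$, thus differ by at most $(2\Lambda+2)\varepsilon$. So there is a number $e_y\in[-B,B]$ such that

$$|e-e_y|\le C\varepsilon\quad\text{at every extension of }G\text{ with }M\in I_y. \tag{A.5}$$

Choose fractions $y<x<y'$ at distances between $\rho$ and $6\rho$ from $x$. Let $\ell$ be affine, with $\ell(y)=e_y$ and $\ell(y')=e_{y'}$. Its slope is at most $B/\rho$ in absolute value.

Run the random walk from $H$ until $M$ enters $I_y\cup I_{y'}$, or until $N(H)$ steps have been made. The walk starts between these two intervals. It cannot jump over them, because its steps are at most $3B/n$. If it enters one of them, then $|e-\ell(M)|\le C\varepsilon$ by (A.5). By (A.3), it fails to do so with probability at most $Cn^{-0.08}$, and then $|e-\ell(M)|\le C$. Optional stopping gives

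$$|e(H)-\ell(M(H))|\le Cn^{-\kappa}.$$

The same holds for $H'$, with the same $\ell$. Since $|\ell(M(H))-\ell(M(H'))|\le C/(n\rho)$, (A.4) follows.

**Step 6: the points lie on a curve.** Fix a thorough $\omega$. For $x\in J$, use (S2) to choose $H_k(x)$ in the survey at $T_k$ with $|M(H_k(x))-x|\le2B/T_k$. By (A.4), $e(H_k(x))$ converges to a limit $g_\omega(x)$, with error at most $CT_k^{-\kappa}$. If $|x-x'|\le1/T_k$, then (A.4) also compares $H_k(x)$ with $H_k(x')$. Together with $|g_\omega|\le B$, this gives

$$|g_\omega(x)-g_\omega(x')|\le C|x-x'|^\kappa, \tag{A.6}$$

uniformly in $\omega$.

Let $H$ be any prefix of $\omega$ with $M(H)$ in the interior of $J$. Apply (A.1) to $H$ and $H_k(x)$, and let $k\to\infty$. We obtain $g_\omega(x)\le L_H(x)$ for $x>M(H)$, and $g_\omega(x)\ge L_H(x)$ for $x<M(H)$. By continuity,

$$e(H)=g_\omega(M(H)). \tag{A.7}$$

This equality is exact, also for the earliest prefixes.

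**Step 7: the curve is straight.** For a closed interval $I\subset J$, let $g_\omega^I$ be $g_\omega$ minus its chord over $I$. For small $r_0>0$, let $K$ be the supremum of $\max_I|g_\omega^I|/|I|^\kappa$ over all thorough $\omega$ and all $I$ with $0<|I|\le r_0$. By (A.6), $K$ is finite. We show that $K=0$. The constants below do not depend on $r_0$ or $K$.

Fix $\omega$ and $I$, with $r=|I|\le r_0$. First,

$$|g_\omega^I(x)-g_\omega^I(x')|\le CK|x-x'|^\kappa\quad\text{on }I. \tag{A.8}$$

Indeed, $g_\omega^I$ is the sum of the differences between successive piecewise linear interpolants on the dyadic subdivisions of $I$. With $h=2^{-m}r$, the $m$th difference has absolute value at most $Kh^\kappa$ and slope at most $2Kh^{\kappa-1}$. Summing the first bound over $h\le|x-x'|$ and the second over $h>|x-x'|$ gives (A.8).

Choose $k$ with $T_k\le r^{-3/2}<T_{k+1}$, and put $\eta=5B/T_k\le Cr^{3/2}$. Let $G$ be the prefix of $\omega$ at the end of the survey at $T_k$. Consider any extension $H$ of $G$, of length at most $T_{k+1}$, whose value lies in $I$ at distance at least $\eta$ from the endpoints. Although $H$ need not be a prefix of $\omega$, we have

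$$|e(H)-g_\omega(M(H))|\le2K(2\eta)^\kappa. \tag{A.9}$$

For $H$ is a prefix of some thorough $\omega'$. By (S2), the survey at $T_k$ contains values $y<M(H)<y'$ in the interior of $I$, each within $\eta$ of $M(H)$. By (A.7), $g_\omega$ and $g_{\omega'}$ agree at $y$ and $y'$. On $[y,y']$, both are within $K(2\eta)^\kappa$ of their common chord. Since $e(H)=g_{\omega'}(M(H))$, (A.9) follows.

Now let $z\in I$. If $z$ is within $3\eta$ of an endpoint, then (A.8) gives $|g_\omega^I(z)|\le CK\eta^\kappa$.

Otherwise, steer from $G$ to evidence of length $n=\Lambda^2T_k$ whose value is within $\eta$ of $z$. Run the random walk from there until $M$ is within $2\eta$ of an endpoint of $I$, or until $n$ steps have been made. The steps are at most $\eta$ and $2n\le T_{k+1}$, so (A.9) applies throughout. Thus, with $\ell$ the chord of $g_\omega$ over $I$, the martingale $e-\ell(M)$ stays within $CK\eta^\kappa$ of $g_\omega^I(M)$.

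If the walk stops near an endpoint, then $|g_\omega^I(M)|\le CK\eta^\kappa$. By (A.3), it fails to do so with probability at most $Cr^{1/2}$, and then $|g_\omega^I(M)|\le Kr^\kappa$. Optional stopping and (A.8) yield

$$|g_\omega^I(z)|\le CK\big(\eta^\kappa+r^{\kappa+1/2}\big)\le CKr^{3\kappa/2}.$$

This bound holds in both cases. Taking suprema, $K\le Cr_0^{\kappa/2}K$. For small $r_0$ we get $K=0$, so every $g_\omega$ is affine on $J$.

Call the components of $(0,1)\setminus u(D)$ *cells*. Given a cell, we can choose $J$ so that its interior contains all values in that cell of prefixes of $E$. By (A.7), we have proved:

(∗) For every responsive evidence and every cell, the points of the prefixes with values in that cell lie on one nonvertical line.

**Step 8: different cells have the same line.** This step is not needed for bets. By steering, extend $E_0$ to evidence $E_1$ whose prefixes have two distinct values in every cell that meets $(m_2,m_3)$. By (∗), each such cell has one line that contains the points of all prefixes and all extensions of $E_1$ with values in that cell.

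Let $c\in u(D)\cap(m_2,m_3)$. Let $\ell^-$ and $\ell^+$ be the affine functions of the cells to its left and right. If a prefix or extension $H$ of $E_1$ has $M(H)=c$, steer to later values just above or just below $c$. Then (A.1) gives

$$\ell^+(c)\le e(H)\le\ell^-(c). \tag{A.10}$$

Suppose that $\ell^-\ne\ell^+$. Their difference has a constant nonzero sign just to the left of $c$. Consider the martingale $\varphi=e-\ell^+(M)$ at extensions of $E_1$ with values near $c$. It is zero if $M>c$, and it has that sign if $M<c$. If $M=c$, then by (A.10) it is zero or has that sign.

All transition probabilities are positive. Hence, if $\varphi=0$ at a sufficiently long extension with value sufficiently near $c$, then $\varphi=0$ at all its immediate successors. Start from such an extension with value just above $c$, and append 0's. By compromise and (A.2), $M$ does not increase, moves in small steps, and eventually falls below $c$. When it first does so we still have $\varphi=0$, a contradiction.

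Thus $\ell^-=\ell^+$. By (A.10), the points with value $c$ are on this line too. So the points of all prefixes of any responsive $E$ lie on one nonvertical line.

**Step 9: conclusion.** Put $m=V^0(u)$. Empty evidence has point $(m,0)$. If all observations have utility $m$, compromise gives $M=m$, and (3.3) holds for every $\lambda$. Otherwise, let $O$ be the opening. Then $S(O)\ne N(O)m$.

If $M(O)=m$, then $e(O)\ne0$. The points of $O$ and of empty evidence lie on a vertical line, so no extension of $O$ is responsive. Eq. 3.3 holds with $\lambda=\infty$.

If $M(O)\ne m$, every extension of $O$ is responsive. Its point lies on the line through $(m,0)$ and the point of $O$. Write this line as $e=\lambda(m-M)$, which is (3.3). Finally, $\lambda\ge0$ because $M(O)$ lies between $m$ and $S(O)/N(O)$. □

## APPENDIX B: FURTHER PROOFS

In each theorem, Statement (i) implies the two principles by the converse part of Theorem 3.1.

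PROOF OF THEOREM 4.1. Statement (iii) implies (ii), so assume (ii). Theorem 3.1 gives (4.1) with a number $\lambda_{i,d}$ that depends on $i$ and on the first observation $d$. It is positive because $0<p_i^{(d)}<1$.

Fix $d$ and put $r_i=1/(\lambda_{i,d}+2)$. Then

$$p_i^{(d,d_j)}=p_i^0+r_i\big(1_{d_i=d}+1_{i=j}-2p_i^0\big).$$

Summing over $i$ shows that $r_j$ does not depend on $j$. Hence $\lambda_{i,d}=\lambda_d$.

Put $t_j=1/(\lambda_{d_j}+1)$. Postponement consistency at empty evidence gives $\sum_jp_j^0t_j(1_{i=j}-p_i^0)=0$. Thus $t_i=\sum_jp_j^0t_j$ for every $i$, and there is a single $\lambda$. The last two claims are immediate from (4.1). □

PROOF OF THEOREM 5.1. Assume (ii). By rescaling, the conditions apply to every $u\in\mathbb R^D$. Each $V^E$ is continuous.

There are finitely many open convex cones, with dense union, on each of which the following hold: $V^0(u)=p\cdot u$ for a fixed strictly positive probability vector $p$; no coordinate of $u$ equals $p\cdot u$; and every $V^E$ is concave. In the Choquet case, subdivide the cones on which the ranking of the coordinates is fixed. In the maxmin case, subdivide the cones on which one extreme point of $\mathcal P^0$ attains the minimum.

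Fix such a cone and a first observation $d$. By Theorem 3.1,

$$V^E(u)=p\cdot u+\psi(u)\,(n-Np)\cdot u,\qquad \psi(u)=\frac1{\lambda(u)+N}.$$

Fix $N$ with $Np(d)>1$. Then $Np$ is in the relative interior of the convex hull of the count vectors of length-$N$ evidence starting with $d$. The vectors $v$ for which $\psi(u)\,v\cdot u$ is concave form a convex cone. This cone contains all the vectors $n-Np$, and hence every $v$ with coordinate sum zero.

It follows that $\psi(u)(u_1-u_2)$ and $\psi(u)(u_1-u_3)$ are both concave and convex. They are therefore affine functions, say $R_2$ and $R_3$. The identity $R_2\cdot(u_1-u_3)=R_3\cdot(u_1-u_2)$ holds on an open set, and thus as an identity of polynomials. So $u_1-u_2$ divides $R_2$, and $\lambda(u)$ is constant on the cone.

By continuity, (3.3) holds with this constant on the closure of the cone. At a nonconstant $u$, (3.3) determines $\lambda$ uniquely, as is seen by varying the second observation. The nonconstant vectors are thus partitioned into finitely many relatively closed sets according to $\lambda$. They form a connected set because $s\ge3$. Hence one number $\lambda_d$ serves for all $u$.

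Put $t_d=1/(\lambda_d+1)$. For $d\ne d'$, continuity and strict monotonicity give an $\alpha>0$ such that $u=1_d-\alpha1_{d'}$ has $V^0(u)=0$. Postponement consistency gives $V^0(t_d1_d-\alpha t_{d'}1_{d'})=0$. Also $V^0(t_{d'}u)=0$. These two vectors can differ only at $d$, so strict monotonicity implies $t_d=t_{d'}$.

The common $\lambda$ is positive, since otherwise $V^{(d)}(u)=u(d)$ would not be strictly monotonic. Applying (3.3) to indicators gives (5.1). A closed convex set is determined by its lower expectations, which gives (5.2). □

PROOF OF THEOREM 5.2. Conditions (b) and (c) are immediate from (5.3). Assume (ii). Theorem 3.1 gives numbers $\lambda_{A,d}$, which are positive because $0<W^{(d)}(A)<1$.

Take evidence that contains both $d$ and $d'$ and has $n_A/N\ne W^0(A)$. It can be ordered to start with either disease, so (b) implies $\lambda_{A,d}=\lambda_{A,d'}=\lambda_A$. By (c), $\lambda_A$ is finite. Eq. 5.3 follows with $\sigma(A)=\lambda_AW^0(A)$ and $\sigma'(\neg A)=\lambda_A(1-W^0(A))$.

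If all observations are outside $A$, then $NW^E(A)\to\sigma(A)$ as $N\to\infty$. If all are inside $A$, then $N(1-W^E(A))\to\sigma'(\neg A)$. Monotonicity of $W^E$ therefore makes $\sigma$ and $\sigma'$ nondecreasing. The same limits show that $W^E(A)+W^E(\neg A)\equiv1$ implies $\sigma=\sigma'$. The reversed implication follows by substitution. □
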